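# Failure of Learning Rate Transfer with Polynomial Growth in Wide Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal update parameterization (μP) is meant to make the usable learning rates of a network independent of its width. We show that this fails for gradient descent on one-hidden-layer networks whose neurons have degree $p\ge3$ in their weights, including SwiGLU, GEGLU, bilinear and squared-ReLU neurons. Under Gaussian initialization and a nondegeneracy condition on the data, the largest stable μP learning rate at width $m$ is $m^{-(1-2/p)+o(1)}$, which is $m^{-1/3+o(1)}$ for SwiGLU. Over a wide range above this threshold, for most learning rates, the loss explodes before it has decreased appreciably. For homogeneous neurons we also prove explosion at width-independent learning rates, including from a bounded initialization.

## 1. Introduction

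A central question in the theory of wide networks is whether a learning rate tuned on a small model can be reused on a large one. The μP scaling of Yang & Hu (2021) keeps every single update of order one as the width grows, and Yang et al. (2021) observed that tuned learning rates then transfer across widths. The usual explanation is that the stability threshold of gradient descent becomes independent of the width (Noci et al., 2024; Lauditi et al., 2026).

The supporting proofs mostly concern linear models. Hayou (2026) proved transfer for linear networks after a fixed number of steps. Sakai & Imaizumi (2026) and Wen et al. (2026) treated growing horizons in linear settings, and the latter found the optimal rate approaching the stability threshold. Kalra & Barkeshli (2026) note that controlling single updates need not give transfer over long runs, and list a general proof as open.

We ask whether the stable range of learning rates survives the passage to large width in nonlinear networks. The answer is no for gated neurons. The idea comes from Hariz et al. (2022), who showed that the blocks of a deep tensor factorization grow at a power of their own size, so that one block runs away from the rest. A gated neuron is such a block. We follow this growth in discrete time, to the point where a single step multiplies a neuron by a large factor. Our contributions are as follows:

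- we find the exact exponent of the stability threshold under Gaussian initialization, and show that it grows with the depth of the neuron (Theorem 3.2),
- we show that bounded initialization does not restore transfer (Theorem 3.3),
- we show, for positive polynomial problems, that the infinite-width μP recursion explodes within $O(\log(1/\eta))$ steps for most small learning rates $\eta$ (Theorem 3.4).

## 2. Problem Setup and Background

**Notation and terminology.** Norms are Euclidean. Constants $c,C>0$ may change from line to line and never depend on the width or the learning rate. "With high probability" means with probability tending to one as $m\to\infty$.

**Wide networks in μP.** Fix inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$. A neuron with weights $\theta\in\mathbb R^D$ has outputs $F(\theta)\in\mathbb R^n$ on these inputs. At step $t$, the output, residual and loss are
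$$f_t=\frac1m\sum_{j=1}^mF(\theta_{j,t}),\qquad R_t=y-f_t,\qquad \mathcal L_t=\tfrac12\|R_t\|^2 .$$
For one hidden layer, μP is the mean-field scaling, with step size $\eta m$. Writing $h_R=\langle R,F\rangle$, gradient descent is
$$\theta_{j,t+1}=\theta_{j,t}+\eta\nabla h_{R_t}(\theta_{j,t}).\tag{1}$$

Our main examples have $k\ge1$ scalar output layers and degree $p=k+2$:
$$F_i=a_1\cdots a_k\langle v,x_i\rangle\,\psi(\langle w,x_i\rangle)\qquad\text{or}\qquad F_i=a_1\cdots a_k\langle w,x_i\rangle_+^2 .$$
For $k=1$, taking $\psi$ to be the identity, SiLU or GELU gives the bilinear, SwiGLU and GEGLU neurons (Shazeer, 2020). The second formula is the squared ReLU.

**Assumption 2.1.** The map $F$ is $C^1$ and odd in one coordinate. There are $p\ge3$ and a continuous, positively $p$-homogeneous map $F_\infty$ with the following properties. Write $H_R=\langle R,F_\infty\rangle$.

(a) The quantities $\|DF(\theta)\|$, $\|DF(\theta)\theta-pF_\infty(\theta)\|$ and the local Lipschitz constant of $DF$ at $\theta$ are at most $C(1+\|\theta\|)^{p-1}$.

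(b) The maximum $\lambda$ of $H_y$ on the unit sphere is positive. On an open cone containing the maximizers, $F_\infty$ is $C^3$, $F$ is $C^2$, and $\|D^l(F-F_\infty)(\theta)\|\le C\|\theta\|^{p-1-l}$ for $l\le2$ and $\|\theta\|\ge1$. The spherical Hessian of $H_y$ is negative definite at each maximizer.

**Proposition 2.2.** *Assumption 2.1 holds for bilinear neurons whenever the top singular value of $\sum_iy_ix_ix_i^\top$ is positive and simple. It holds for SwiGLU, GEGLU and squared-ReLU neurons whenever all $y_i$ and all $\langle x_i,x_j\rangle$ are positive. Both statements hold for every $k$.*

Neurons are initialized independently, from one of two laws.

- **(G)** The Gaussian $\mathcal N(0,\sigma^2I)$, with any fixed $\sigma>0$.
- **(B)** The density proportional to $(1-\|\theta\|^2/\sigma^2)^{b-1}$ on the ball of radius $\sigma$, where $b>p/(p-2)$.

In our examples, law (B) covers uniform initialization on a ball when $d\ge n+5$. Indeed, weight components orthogonal to the inputs play no role, and integrating them out leaves a density of this form.

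**Related work.** Our starting point is the following law, which extends those of Arora et al. (2019) and Razin et al. (2021).

**Theorem 2.3** (Hariz et al., 2022). *Consider gradient flow on an order-$N$ CP factorization with $k$ matrices in each mode of each block, started with zero unbalancedness. For every nonzero block, the norm $z$ of the outer product of its weight vectors satisfies*
$$\dot z=N\delta(t)\,z^{2-2/N+k},$$
*where $\delta(t)$ is the correlation of the negative loss gradient with the block formed from normalized factors.*

We use the idea of this theorem and prove the version we need. Alignment and blow-up of small homogeneous networks in continuous time are studied by Kumar & Haupt (2025). The selection of the best-initialized component appears in Ge et al. (2021). Our use of a reciprocal coordinate as a clock is borrowed from the Fatou coordinate of complex dynamics (Milnor, 2006).

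Mean-field theory gives width-independent descriptions of training for neurons of lower degree (Mei et al., 2018; Chizat & Bach, 2018). The recent well-posedness theorem of Petit et al. (2026) allows Gaussian initialization but requires $DF$ to grow at most linearly, which excludes our examples. Fishman et al. (2025) report SwiGLU outliers in language models. Their setting differs from ours, and we do not claim to explain it.

## 3. Main Results

We distinguish two outcomes of a run. The initial loss is close to $\frac12\|y\|^2$.

**Definition 3.1.** A run *$\Delta$-trains* if its loss reaches $\frac12\|y\|^2-\Delta$ or less without first exceeding $\|y\|^2$. For $0<\delta_0<M$, a run *$(\delta_0,M)$-explodes* if there is a first step with $\|f_t\|>\delta_0$, and at that step $\|f_t\|>M$.

For small $\delta_0$ and large $M$ the two outcomes are incompatible. An exploding run goes in one step from nearly its initial loss to a loss of order $M^2$ or more.

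**Theorem 3.2.** *Under Assumption 2.1 and initialization (G), there are $\Delta,c,C_1>0$ such that the following hold with high probability.*

*(i) Every learning rate $0<\eta\le c\,m^{-(1-2/p)}$ $\Delta$-trains.*

*(ii) Fix $\tau>0$ and $0<\delta_0<M$. For every $\bar\eta$ with*
$$m^{-(1-2/p)+\tau}\le\bar\eta\le(\log m)^{-C_1},$$
*all $\eta\in[\bar\eta,2\bar\eta]$ $(\delta_0,M)$-explode, except for a fraction $O(\log\log m/\log m)$ in Lebesgue measure.*

Define the stability threshold $\eta_c(m)$ as the supremum of those $\bar\eta$ for which every $\eta\le\bar\eta$ $\Delta$-trains. The theorem gives, in probability,
$$\eta_c(m)=m^{-(1-2/p)+o(1)}.$$
For SwiGLU the exponent is $1/3$. With $k$ output layers it is $k/(k+2)$, although these layers do not change the function class.

In Theorem 3.2 the unstable neurons come from the Gaussian tail. Our second result shows that removing the tail does not help. It also covers learning rates that do not depend on $m$.

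**Theorem 3.3.** *Suppose that Assumption 2.1 holds with $F=F_\infty$, and use initialization (B). There are $\Delta,c,c_0>0$ with the following property. For all $0<\delta_0<M$ and every sufficiently small fixed $\sigma$, there is $\eta_0>0$ such that, with high probability:*

*(i) every learning rate $0<\eta\le c\,m^{-(1-2/p)}$ $\Delta$-trains;*

*(ii) for every $\bar\eta\in[m^{-c_0},\eta_0]$, all $\eta\in[\bar\eta,2\bar\eta]$ $(\delta_0,M)$-explode, except for a fraction $O(\log L/L)$, where $L=\log(1/\bar\eta)$.*

Thus a whole interval of learning rates works on a proxy network of large width $m_0$, while most of those same rates explode on much wider networks.

Our last result treats a fixed learning rate under Gaussian initialization. The *infinite-width run* is (1) with $f_t=\mathbb E F(\theta_t)$. For polynomial $F$, the law of large numbers shows that finite-width outputs converge to it at each fixed step.

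**Theorem 3.4.** *Let the $F_i$ be homogeneous polynomials of degree $p\ge3$ with nonnegative coefficients, not all zero, and odd in a common coordinate. Let all $y_i$ be positive, use initialization (G), and fix $0<\delta_0<M$. Outside a set $\mathcal E$ of learning rates, the infinite-width run $(\delta_0,M)$-explodes within*
$$\tfrac{2}{p-2}\log_{p-1}(1/\eta)+C$$
*steps. The set $\mathcal E$ has logarithmic density zero: $\int_{\mathcal E\cap[\bar\eta,1]}d\eta/\eta=o(\log(1/\bar\eta))$ as $\bar\eta\to0$.*

This covers bilinear networks on nonnegative inputs. It also covers the deep CP model of Theorem 2.3, in mean-field scaling, with positive observed entries.

These results concern full-batch gradient descent with the square loss. They make no claim about Adam, about learning rates above a small constant, or about what happens after an explosion. They are compatible with transfer at a fixed number of steps in the sense of Hayou (2026). What they rule out is a width-independent interval $(0,\eta_0]$ of stable learning rates.

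## 4. Proof Overview

Put $q=p-2$. For a point $\theta$ and a residual $R$, write
$$r=\|\theta\|,\qquad u=\theta/r,\qquad s=\eta r^q,\qquad \gamma=\langle\theta,\nabla h_R(\theta)\rangle/r^p .$$
The variable $s$ measures the size of a step relative to the neuron. Set $\chi=1/r$ in case (G) and $\chi=0$ in case (B).

By the implicit function theorem, each of the finitely many maximizers of $H_y$ continues to a local maximizer $u^*(R)$ of $H_R$, Lipschitz in $R$ near $y$. Using the nearest one, set $e=\|u-u^*(R)\|+\chi$.

A subscript $+$ denotes the value after one step, with $e_+$ computed from the same $R$. A prime denotes the derivative in $\log\eta$, or in a parameter on which $\eta$ does not depend. Put
$$\alpha=(\log s)',\qquad\beta=u',\qquad \nu=\|R'\|+\chi(|\alpha|+1),\qquad \bar s=\frac{s}{1+\gamma s}.$$

**Lemma 4.1.** *There are $\delta_1,s_*,\mu>0$ such that the following hold whenever $\|R-y\|\le\delta_1$ and $e\le\delta_1$.*

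*(i) We have $\gamma\in[p\lambda/2,2p\lambda]$ and $|\gamma-p\lambda|\le C(e+\|R-y\|)$. Moreover,*
$$1+\gamma s\le r_+/r\le1+2\gamma s,\qquad r_+/r=1+\gamma s+O(s^2),\qquad\|\theta_+-\theta\|\le2\gamma sr.$$

*(ii) We have $e_+\le Ce$. If $s\le s_*$, then $e_+\le(1-\mu s)e+Cs\chi$.*

*(iii) We have*
$$\alpha_+=(1+q\gamma\bar s)\alpha+O\big(\bar s^2e|\alpha|+\bar s(e\|\beta\|+\nu)\big),\qquad \|\beta_+\|\le C(\|\beta\|+e|\alpha|+\nu).$$
*If $s\le s_*$, then $\|\beta_+\|\le\|\beta\|+Cs(e|\alpha|+\nu)$.*

Part (i) is the discrete counterpart of Theorem 2.3. Appendix A contains the proof of the lemma and the full proofs of Theorems 3.2 and 3.3.

**Sketch of the proof of Theorems 3.2 and 3.3.** Only neurons that start large and well aligned can run away. Under (G) there are $m^{o(1)}$ of them, so they affect the output only at norm $m^{1/p-o(1)}$. There $s\approx\eta m^{1-2/p}$, which identifies the threshold.

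Above the threshold, the last steps satisfy $s_+\asymp s^{p-1}$. The output might still happen to land at a value of order one, and excluding this is the main difficulty. While $s$ is small, $1/s$ falls by a constant at each step, so a run of $T$ steps has sensitivity of order $T$ to $\log\eta$. The last steps multiply this sensitivity by $\log s$. We show that the feedback through the residual cancels neither effect. Each of the $O(T)$ possible landing steps then accounts for only $o(1/T)$ of the learning rates.

**Proof of Theorem 3.4.** Delete the coordinates that appear in no $F_i$. By (1), the entries of $\theta_t$ are polynomials with nonnegative coefficients in $\theta_0$ and $\eta R_0,\dots,\eta R_{t-1}$. Every monomial has nonnegative Gaussian mean. Hence the entries of $f_t$ are polynomials with nonnegative coefficients in $\eta R_0,\dots,\eta R_{t-1}$.

Let $\Psi_t(z)$ be the value of $\langle y,f_t\rangle$ when every $\eta R_i$ is replaced by $zy$. Take $\delta\le\delta_0$ with $\xi:=\delta/\min_iy_i\le1/2$. If $\|f_i\|\le\delta$ for $i<t$, then by induction $f_i\ge0$ and $(1-\xi)y\le R_i\le y$ entrywise. Therefore $f_t\ge0$ and
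$$\Psi_t((1-\xi)\eta)\le\langle y,f_t\rangle\le\Psi_t(\eta).\tag{2}$$

We first bound the exit step $\kappa=\min\{t:\|f_t\|>\delta\}$. Expanding $h_y(\theta+z\nabla h_y)$ and dropping terms of nonnegative mean gives
$$\Psi_{t+1}(z)\ge z\,\mathbb E\|\nabla h_y(\theta_t)\|^2,$$
where $\theta_t$ is driven by $zy$. If all coordinates of $\theta$ are at least $x>0$, then all those of $\nabla h_y(\theta)$ are at least $cx^{p-1}$. So one step replaces $czx^q$ by at least its $(p-1)$-th power. With probability at least $\exp(-Cz^{-2/q})$, all initial coordinates exceed $(2/(cz))^{1/q}$. For small $z$ it follows that
$$\Psi_{t+1}(z)\ge c\,2^{(p-1)^t}\exp(-Cz^{-2/q}).$$
By (2), $\kappa\le\frac2q\log_{p-1}(1/\eta)+C$, with $C$ independent of $\delta$.

Next, the operator $g\mapsto g(\cdot+z\nabla h_y)$ on polynomials has the form $I+\sum_{l\ge1}z^lD_l$. Expanding its $t$-th power shows that the coefficient of $z^l$ in $\Psi_t$ is at most $C_lt^l$. Also $\Psi_t(0)=0$. So, for fixed $l_0$, the terms of degree at most $l_0$ contribute $O(\eta\log(1/\eta))$ to $\Psi_\kappa(\eta)$.

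Since $\Psi_\kappa(\eta)\ge\delta\min_iy_i$, we can choose $l_0$ so that, for all small $\eta$,
$$\Psi_\kappa((1+\xi)\eta)\ge\tfrac12(1+\xi)^{l_0}\delta\min_iy_i>M\|y\|.$$
By (2), any learning rate above $\frac{1+\xi}{1-\xi}\eta$ with the same exit step explodes. Thus the small non-exploding rates with a given exit step occupy logarithmic length at most $3\xi$.

Only $O(\log(1/\bar\eta))$ exit steps occur for rates above $\bar\eta$, so the exceptional set has upper logarithmic density $O(\xi)$. A $(\delta,M)$-explosion is also a $(\delta_0,M)$-explosion. Letting $\delta\to0$ completes the proof. ∎

## 5. Conclusion

Polynomial growth, which promotes low rank in deep tensor factorization, obstructs learning rate transfer in wide gated networks. A few neurons run away from the rest, and under Gaussian initialization they force the μP learning rate to shrink as $m^{-(1-2/p)+o(1)}$. The failure persists under bounded initialization and worsens with the depth of the neuron. Whether related effects occur with normalization layers or adaptive optimizers remains open.

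## A. Proofs

The iterates are locally Lipschitz in $\eta$ and in the starting points. Statements about their derivatives hold almost everywhere.

### A.1. Proof of Lemma 4.1

Write $\nabla h_R(\theta)=r^{p-1}(\gamma u+E)$ with $E\perp u$. By Assumption 2.1(b),
$$\gamma=pH_R(u)+O(\chi),\qquad E=\operatorname{grad}H_R(u)+O(\chi),$$
where grad is the spherical gradient. The remainders also have derivatives $O(\chi)$ in $u$ and $\log r$. This gives the bounds on $\gamma$, and $\|E\|\le Ce\le\gamma$. Part (i) now follows from
$$\frac{r_+}r=(1+\gamma s)\sqrt{1+\bar s^2\|E\|^2},\qquad u_+=\frac{u+\bar sE}{\|u+\bar sE\|}.\tag{3}$$

Since $\bar s\le1/\gamma$, we have $e_+\le Ce$. For small $s$, the second formula in (3) is a gradient ascent step near a nondegenerate maximum, with error $O(s\chi)$. Up to this error, it contracts the distance to $u^*(R)$ by $1-\mu s$. Also $\chi_+\le(1-\mu s)\chi$. This proves (ii).

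For (iii), use $|r'/r|\le|\alpha|+1$ to obtain
$$\gamma'=O(e\|\beta\|+\nu),\qquad E'=D(\operatorname{grad}H_R)(u)\beta+O(\chi\|\beta\|+\nu),\qquad|\bar s'|\le\bar s|\alpha|+\bar s^2|\gamma'|.$$
Differentiating $\log s_+=\log s+q\log(r_+/r)$ gives the formula for $\alpha_+$.

Since $\|u+\bar sE\|\ge1$, we have $\|\beta_+\|\le\|\beta+\bar sE'+\bar s'E\|$, which gives the general bound. For small $s$, the inequality $\langle\beta,D(\operatorname{grad}H_R)\beta\rangle\le-c\|\beta\|^2$ absorbs the error terms proportional to $\|\beta\|$. ∎

### A.2. The path of one point

Let $\rho=\sigma\sqrt{2\log m}$ in case (G) and $\rho=\sigma$ in case (B). Put $T=1/(\eta\rho^q)$, which is large in all regimes considered. Let $\mathcal U_\varepsilon$ be the set of points with $|r/\rho-1|\le\varepsilon$ whose direction is within $\varepsilon$ of a maximizer of $H_y$. We take $\varepsilon$ small enough that $sT\in[3/4,4/3]$ on $\mathcal U_{2\varepsilon}$.

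A *probe* is any point evolved by (1) with the residuals of the run. In particular, neurons are probes. A step is *slow* if it starts with $s\le s_*$, and *fast* otherwise. For the first $t$ steps, put
$$V=\|R_0-y\|+\sum_{i<t-1}\|R_{i+1}-R_i\|.$$

**Lemma A.1.** *Let a probe start in $\mathcal U_{2\varepsilon}$ and take $t$ slow steps. If $s_*$ and $\xi:=e_0+V$ are small enough, then Lemma 4.1 applies at each step, and:*

*(i) $\max_{i<t}e_i+\sum_{i<t}s_ie_i\le C\xi$;*

*(ii) $t\le(1+C\xi)/(pq\lambda s_0)+C\log T$;*

*(iii) if $|\alpha_0|+\|\beta_0\|\le1$ and $\sum_{i<t}\|R_i'\|\le\xi_1T$ for a small enough constant $\xi_1$, then*
$$|\alpha_t|+\|\beta_t\|\le CTs_t,\qquad|\alpha_t/s_t-\alpha_0/s_0|\le T/4 .$$

*Proof.* We argue by induction on $t$. Lemma 4.1(i) and telescoping give
$$\sum_{i<t}s_i^2\le Cs_t,\qquad\sum_{i<t}s_i\le C\log T,\qquad\sum_{i<t}s_i\chi_i\le C\chi_0 .$$
Lemma 4.1(ii) gives
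$$e_{i+1}\le(1-\mu s_i)e_i+Cs_i\chi_i+C\|R_{i+1}-R_i\|.\tag{4}$$
Summing (4) proves (i). Summing $1/s_{i+1}\le1/s_i-q\gamma_i+Cs_i$ proves (ii).

For (iii), let $\varphi=\alpha/s=-(1/s)'$, and suppose that $|\varphi_i|\le2T$ for $i<t$. Then $\nu_i\le\|R_i'\|+CTs_ie_i$. Since $s_i$ increases, Lemma 4.1(iii) gives
$$\|\beta_t\|\le1+C\sum_{i<t}s_i(Ts_i+\|R_i'\|)\le CTs_t .$$
The multipliers of $\alpha$ and of $s$ both equal $1+q\gamma s+O(s^2)$. Hence
$$\varphi_{i+1}=\varphi_i(1+O(s_i^2))+O(e_i\|\beta_i\|+\nu_i).$$
Summing gives $|\varphi_t-\varphi_0|\le CT(s_*+\xi+\xi_1)\le T/4$, which closes the induction. ∎

We now fix $s_*$. For a large number $L$, set $J=\lceil2\log_2L\rceil$ and $\omega=L^{-C_0}$. Here $C_0$ is a sufficiently large constant depending only on $F$ and $y$.

**Lemma A.2.** *Assume that $T\ge1/\omega$, that $e_0+V$ is small, and that each increment in $V$ is at most $\omega^{3/4}$. Let a probe from $\mathcal U_{2\varepsilon}$ take $j\le J$ fast steps by time $t$. Then Lemma 4.1 applies at all its steps, and:*

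*(i) if $s_t>s_*$, then $c(p-1)^j\le\log(1+s_t)\le C(p-1)^j$;*

*(ii) if $\alpha_0=1$, $\beta_0=0$, $\sum_{i<t}\|R'_i\|\le\xi_1T$ and $\max_{i<t}\|R_i'\|\le T\sqrt\omega$, then*
$$\alpha_t\ge cT\log(1+s_t),\qquad|\alpha_t|+\|\beta_t\|\le TL^{C}\frac{s_t}{1+s_t},$$
*with $C$ independent of $C_0$.*

*Proof.* Consider the slow steps taken after $s$ first exceeds $\sqrt\omega$. There are at most $C/\sqrt\omega$ of them. Their values of $s$ sum to at least $c\log(1/\omega)$, and $\chi\le\omega^{1/(2q)}$ throughout them. By (4), the first fast step starts with $e\le\omega^{c}$, for some $c\le1$.

Each fast step gives $e_{i+1}\le C(e_i+\omega^{3/4})$. Since $C^J=L^{O(1)}$, a large $C_0$ ensures $e\le\omega^{c/2}$ during all fast steps. So Lemma 4.1 applies. Part (i) follows by iterating $s(1+cs)^q\le s_+\le s(1+Cs)^q$.

Up to the start of the first fast step, (ii) follows from Lemma A.1(iii). At that time $\alpha\ge Ts_*/2$. Afterwards, Lemma 4.1(iii) gives $|\alpha|+\|\beta\|\le C^{j+1}T$, which is the upper bound.

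The error term in the recursion for $\alpha$ is therefore at most $T\omega^{c/4}$. These errors sum to $o(T)$ and all multipliers are at least one, so
$$\alpha_t\ge\tfrac14Ts_*\prod_{\text{fast }i}(1+q\gamma_i\bar s_i).$$
Each factor equals $p-1-q/(1+\gamma_is_i)$, and $s_i$ grows at least geometrically. The product is thus at least $c(p-1)^j$. Apply (i). ∎

### A.3. The remaining neurons

Call a neuron a *candidate* if it starts in $\mathcal U_\varepsilon$. Let $g_t$ be the contribution of the other neurons to $f_t$. With sums over candidates, put
$$A_t=\frac1m\sum r_t^p,\qquad B_t=\frac1m\sum r_t^p\frac{s_t}{1+s_t}.$$

**Lemma A.3.** *For every small $\varepsilon$ there are $\varepsilon'\in(0,\varepsilon)$ and $\delta_2,C_\varepsilon>0$ such that the following holds with high probability for all large $T$. Set*
$$t_{\max}=\lfloor(1+\varepsilon')T/(pq\lambda)\rfloor,\qquad \zeta=C_\varepsilon\rho^{-q}\ \text{in case (G)},\qquad\zeta=C_\varepsilon\sigma^p\ \text{in case (B)}.$$
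*If $t\le t_{\max}$ and $\|R_i-y\|\le\delta_2$ for $i<t$, then every non-candidate has $r_t\le C_\varepsilon\rho$, and*
$$\|g_t-g_{t-1}\|\le\zeta/T,\qquad\|g_t\|+\|f_0\|+A_0\le\zeta .$$
*If also $\sum_{i<t}\|R_i'\|\le T$, with derivatives in $\log\eta$, then $\|g_t'\|\le\zeta$.*

*Proof.* In case (G), Gaussian tail bounds show that, with high probability, all initial norms are at most $(1+\varepsilon')\rho$ and there are at most $m^{3\varepsilon}$ candidates. In both cases $\|f_0\|=O_{\mathbb P}(m^{-1/2})$. The bounds at time zero follow.

Put $x=r/\rho$. Expanding $r_+^2$ and using Assumption 2.1(a) gives, while $1/2<x\le C_\varepsilon$,
$$x_+^{-q}\ge x^{-q}-\frac qT\big(pH_y(u)+C\delta_2+o(1)\big).$$
Over $t_{\max}$ steps, the total decrease of $x^{-q}$ is at most $1+C(\varepsilon'+\delta_2)+o(1)$. There are three cases.

- If the path visits $x\le1/2$, then $x^{-q}\ge3/2$ just after its last visit.
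- If $x_0<1-\varepsilon$, then $x_0^{-q}\ge1+\varepsilon$.
- Otherwise $x_0^{-q}\ge1-q\varepsilon'$ and $u_0$ is $\varepsilon$-far from the maximizers. The direction stays $\varepsilon/2$-far for $c\varepsilon T$ steps. This reduces the total decrease by a positive amount depending only on $\varepsilon$.

For small $\varepsilon'$ and $\delta_2$, the quantity $x^{-q}$ therefore stays bounded away from zero.

From here, constants may depend on $\varepsilon$. In case (G), the bound $r\le C\rho$ gives $1+r_+\le(1+C/T)(1+r)$, so $r_t\le Cz$ with $z=1+r_0$. One step changes $F$ by at most $C\eta z^{2p-2}$, and
$$\|\theta'_{i+1}\|\le(1+C\eta z^{p-1})\|\theta_i'\|+C\eta z^{p-1}(1+\|R_i'\|).$$
Since $\eta T=\rho^{-q}$ and $z\le2\rho$, Grönwall's inequality gives $\|\theta_t'\|\le C\rho^{-q}e^{Cz}$. The sample mean of $e^{Cz}$ is bounded with high probability, which proves the claims.

In case (B), homogeneity bounds $DF$ by $C\sigma^{p-1}$ and its Lipschitz constant by $C\sigma^q$. The same argument gives increments at most $C\sigma^p/T$ and $\|\theta_t'\|\le C\sigma$. ∎

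### A.4. Proof of Theorems 3.2(i) and 3.3(i)

Choose $\varepsilon$ small, and then $\delta$ small compared with $\varepsilon'$ and $\delta_2$. Make $\zeta$, and $\chi$ on $\mathcal U_{2\varepsilon}$, small compared with $\delta$. This is done by taking $m$ large in case (G) and $\sigma$ small in case (B).

Suppose Lemma 4.1 applies to all candidates at step $i$. Each of them satisfies $\|F(\theta_+)-F(\theta)\|\le C(r_+^p-r^p)$ and $h_y(\theta_+)\ge\lambda r_+^p/2$. Together with Lemma A.3, this gives
$$\|R_{i+1}-R_i\|\le\zeta/T+C(A_{i+1}-A_i)\le\zeta/T+CB_{i+1},\tag{5}$$
$$\langle y,f_{i+1}\rangle\ge\lambda A_{i+1}/2-C\zeta,\qquad\|f_{i+1}\|\le CA_{i+1}+\zeta .\tag{6}$$
By (5), $V\le C\delta$ as long as $A<\delta$ and $t\le t_{\max}$.

With high probability some neuron starts in $\mathcal U_\delta$. By Lemma A.1(ii), while $V\le C\delta$,
$$\text{this neuron takes at most }(1+\varepsilon'/2)T/(pq\lambda)\text{ slow steps.}\tag{7}$$

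Now let $\eta\le s_*m^{-q/p}$. While $A_t<\delta$, every candidate has $r^p\le m$, so its step is slow. By induction, Lemmas A.1 and A.3 apply. By (7), $A_t$ must reach $\delta$ before $t_{\max}$.

At the first such time $A_t\le C\delta$, so (6) yields
$$\tfrac12\|y\|^2-\mathcal L_t\ge\lambda\delta/2-C\zeta-C\delta^2\ge\lambda\delta/4=:\Delta .$$
All earlier outputs have norm at most $C\delta$, so all earlier losses are below $\|y\|^2$. ∎

### A.5. Proof of Theorems 3.2(ii) and 3.3(ii)

Let $L=\log m$ in case (G) and $L=\log(1/\bar\eta)$ in case (B). Taking $C_1=C_0+q$ in the first case, and $\eta_0$ small in the second, ensures $T\ge1/\omega$. Choose constants in the same order as in A.4. Require in addition that $\delta$ be small compared with $\delta_0$, and that $3\varepsilon\le\tau/4$ in case (G).

In case (G), *monitor* the candidates. In case (B), monitor all probes starting in $\mathcal U_\varepsilon$ with norm at most $\sigma$. Let $\kappa$ be the first time $t$ at which one of the following holds:

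- (S1) $B_t\ge\omega$;
- (S2) $A_t\ge\delta$;
- (S3) a monitored probe has taken $J$ fast steps;
- (S4) $t=t_{\max}$.

By induction using (5), the residuals before $\kappa$ have $V\le C\delta$ and increments at most $C\omega$. So the parts of Lemmas A.1–A.3 that do not involve $R'$ apply through time $\kappa$.

**Step 1: (S3) and (S4) do not occur.** By (7) and $J=o(T)$, (S3) would precede (S4). Suppose that (S3) holds at $\kappa$.

In case (G), Lemma A.2(i) gives a candidate with $r^p\ge s\ge e^{cL^2}$ at time $\kappa-1$. This contradicts $B_{\kappa-1}<\omega$.

In case (B), take $c_0=1/(4(b+D))$. Chernoff's bound and a net give the following event with high probability. Every ball of radius $x\sigma$ centered in the support, with $m^{-2c_0}\le x\le1$, contains at least $cmx^{b+D}$ initial neurons.

Apply this to the ball of radius $\sigma/T$ around the starting point of the probe in (S3). Use Lemma A.1(iii) along segments in this ball, with the residuals held fixed. It shows that $1/s$ varies by at most $C$ over the ball, up to the first time one of its points has $s>s_*$. Each slow step lowers $1/s$ by at least $c$. So all points of the ball begin their fast steps within $C$ steps of one another.

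The neurons in the ball are therefore candidates, by Lemma A.3, and have taken at least $J-C$ fast steps by time $\kappa-1$. Hence $B_{\kappa-1}\ge cT^{-b-D}e^{cL^2}>1$, again a contradiction.

**Step 2: only very large neurons matter.** For a small constant $c_2>0$, call a candidate *light* at time $t$ if $s_t\le e^{c_2L}$, and *heavy* otherwise. We claim that for $t\le\kappa$,
$$\text{light candidates contribute at most }\delta/2\text{ to }A_t\text{ and at most }\omega/4\text{ to }B_t.\tag{8}$$

In case (G), take $c_2=\tau/2$. A light candidate has $r^p=(s/\eta)^{p/q}\le m^{1-\tau/2}$. There are at most $m^{\tau/4}$ candidates, so both contributions are at most $m^{-\tau/4}$.

In case (B), let $z=1-r_0/\sigma$ for a candidate. Compare it with the probe that starts in the same direction at norm $\sigma$. Parameterize the radial segment between them by $\log s_0$, with the residuals held fixed.

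Lemma A.1(iii) gives $-(1/s)'\ge T/2$ along the segment. In particular, by induction on time, the outer probe is the first to take a fast step. Until it does, the candidate has $1/s\ge Tz/2$. At most $J$ steps remain after that, and each lowers $1/s$ by at most $C$. So, for $z\ge L/T$ and $t\le\kappa$,
$$s_t\le\frac4{Tz},\qquad r_t^p\le C\sigma^pz^{-p/q}.$$

Choose $c_3\in(0,1]$ with $p/q+c_3<b$. The sample mean of $z^{-p/q-c_3}$ is bounded with high probability. Since $s/(1+s)\le s^{c_3}$, candidates with $z\ge L/T$ contribute at most $C\sigma^p$ to $A_t$ and at most $CT^{-c_3}$ to $B_t$.

By Markov's inequality, the other candidates form a fraction at most $C(L/T)^{p/q+c_3}$ of the neurons. The light ones have $r^p\le(Te^{c_2L})^{p/q}$. As $T\ge e^L/2$, they contribute at most $e^{-cL}$ when $c_2$ is small. This proves (8).

If $B_\kappa<\omega$, then (8) gives $A_\kappa\le\delta/2+2\omega<\delta$, and no stopping condition would hold. Hence
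$$\kappa=\min\{t:B_t\ge\omega\}\le CT.$$

**Step 3: sensitivity to the learning rate.** Now differentiate in $\log\eta$, so that $\alpha_0=1$ and $\beta_0=0$. We show by induction that, for $t<\kappa$,
$$\|R_t'\|\le T\sqrt\omega,\qquad\sum_{i\le t}\|R'_i\|\le\xi_1T.\tag{9}$$

Assume (9) before time $t$. Then all the derivative bounds of Lemmas A.1–A.3 hold through time $t$. A candidate contributes at most $Cr^p(1+|\alpha|+\|\beta\|)/m$ to $\|R'_t\|$. Therefore
$$\|R_t'\|\le\zeta+TL^CB_t\le T\sqrt\omega$$
for large $C_0$.

For the sum, split each candidate's times according to whether $s\le s_*$. Over times of the first kind, telescoping gives $\sum r_i^ps_i\le Cr_t^p$, and we use Lemma A.1(iii). Over times of the second kind, geometric growth gives $\sum r_i^p\le Cr_t^ps_t/(1+s_t)$, and we use Lemma A.2(ii). Thus
$$\sum_{i\le t}\|R_i'\|\le CT(\zeta+A_t+L^CB_t)\le\xi_1T,$$
which proves (9).

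Lemma A.2(ii) now applies through time $\kappa$. Every candidate has $\alpha_t>0$, and every heavy one has $\alpha_t\ge cTL$. Since $r^p=(s/\eta)^{p/q}$, each term of $B_t$ has logarithmic derivative at least $(p/q)(\alpha_t-1)$. By (8), heavy candidates carry at least half of $B_t$ whenever $B_t>\omega/2$. We conclude that
$$(\log B_t)'\ge cTL\qquad\text{if }t\le\kappa\text{ and }B_t>\omega/2.\tag{10}$$

**Step 4: counting learning rates.** Let $I=[\log\bar\eta,\log2\bar\eta]$. On this interval $T$ varies by a factor of two. Let $I_t\subseteq I$ be the set where $\kappa\ge t$.

Each $I_t$ is an initial subinterval of $I$, by induction. Indeed, (10) shows that once $B_t$ reaches $\omega$ on $I_t$, it keeps increasing with $\eta$.

On the interval $I_t\setminus I_{t+1}$ we have $B_t\ge\omega$, so (10) applies throughout. For any constant $M'\ge1$, the part of this interval where $B_t\le M'$ has length at most $C\log(M'/\omega)/(TL)$. Summing over $t\le CT$ shows that $B_\kappa>M'$ outside a subset of $I$ of length $O(\log L/L)$.

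For every other learning rate, (6) gives $\|f_t\|\le C\delta\le\delta_0$ for $t<\kappa$, and
$$\langle y,f_\kappa\rangle\ge\lambda M'/2-C\zeta>M\|y\|$$
when $M'$ is large. These runs $(\delta_0,M)$-explode. ∎

### A.6. Proof of Proposition 2.2

For SiLU and GELU, the functions $\psi'$, $\psi''$, $\psi(z)-z_+$ and $z\psi'(z)-\psi(z)$ are bounded. Also, $\psi(z)-z_+$ and its first two derivatives decay exponentially as $|z|\to\infty$. Define $F_\infty$ by replacing $\psi$ with $z_+$. Then Assumption 2.1(a) holds, and the remainder bounds in (b) hold on a small cone around any direction where no $\langle w,x_i\rangle$ vanishes. For the other two neurons, $F=F_\infty$.

Let $Q=\sum_iy_ix_ix_i^\top$. In the bilinear case, writing hats for unit vectors,
$$\log|H_y|=\sum_l\log|a_l|+\log\|v\|+\log\|w\|+\log|\hat v^\top Q\hat w| .$$
The magnitude terms have a negative definite Hessian in the squared magnitudes, which range over a simplex. The last term has nondegenerate maxima when the top singular value of $Q$ is simple. This proves the first statement.

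For positive data, apply the Perron–Frobenius theorem to the matrix $(\sqrt{y_iy_j}\langle x_i,x_j\rangle)_{i,j}$. It shows that $Q$ has a simple top eigenvalue, with an eigenvector $w^*$ such that $\langle w^*,x_i\rangle>0$ for all $i$. Removing any terms from $Q$ therefore strictly decreases its norm.

At a point with gate weights $w$, the function $H_y$ involves only the terms of $Q$ with $\langle w,x_i\rangle>0$. So at every maximizer, $w$ is a positive multiple of $w^*$. Near these points $H_y$ equals $a_1\cdots a_k\,v^\top Qw$ or $a_1\cdots a_k\,w^\top Qw$, and the preceding argument gives nondegeneracy. ∎
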